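\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The Limit Laws of Simulated\\ Maximum Spectral Measures of Risk}
\author{Claude}
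\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V_n$ be the worst-case value, over all couplings, of a spectral risk measure of a loss $L(X,Y)$, when the two marginal distributions are replaced by samples of size $n$. We determine which distributions arise as limits of $\sqrt n(V_n-\E V_n)$. The factors take values in arbitrary Polish spaces, the loss is any Borel function with a square-integrable envelope, and dual solutions need not be unique. Every subsequential limit is the law of $g(Z)$, where $Z$ is standard normal and $g$ is concave, with slopes between the smallest and the largest standard deviation of an optimal dual solution. Conversely, every centred nondecreasing concave Lipschitz $g$ occurs, already in classical optimal transport, and the full sequence may have no limit. Thus a limit is either normal or skewed to the left, and the only Generalized Extreme Value limits have shape parameter $-1/2$. In the Vasicek model of counterparty credit risk, for which an extreme value law had been suggested, the limit is normal.
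\end{abstract}

\section{Introduction}

A spectral risk measure assigns to a loss a weighted average of its quantiles, with more weight on the higher ones. Expected Shortfall (ES) is the standard example. Suppose that the loss depends on two risk factors with given marginal distributions and unknown dependence, as market and credit factors do in counterparty credit risk. A conservative capital figure is then the largest value of the risk measure over all joint distributions. \citet{GHS} call this the Maximum Spectral Measure (MSP). In practice it is computed by simulating $n$ values of each factor and solving the resulting finite problem, so the distribution of the simulated value $V_n$ matters.

\citet[Section 6]{GHS} found the limiting distribution when both factors take finitely many values. In a counterparty credit example with continuous factors, their simulated values did not look normal. They fitted a Generalized Extreme Value (GEV) distribution and pointed to non-uniqueness of dual solutions as a possible cause. They left the general problem open, noting that it was unresolved even for optimal transport.

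\subsection*{This Paper's Contribution}

We identify the possible limit laws on arbitrary Polish spaces. Theorem~\ref{Main} shows that $\sqrt n(V_n-\E V_n)$ is tight and that each of its limit points is the law of
\[
g(Z),\qquad Z\sim N(0,1),\qquad g\text{ concave},\qquad s_-\le g'\le s_+,
\]
where $s_-$ and $s_+$ are the smallest and the largest standard deviation of an optimal dual solution. Apart from boundedness of the spectrum, the only hypothesis is a second moment condition. Theorem~\ref{Converse} shows that every centred nondecreasing concave Lipschitz $g$ is attained in the optimal transport problem. It also shows that subsequences cannot be avoided: for optimal transport and for ES, a single problem with a bounded continuous loss can have a continuum of limit laws.

Consequently, a limit that is not normal has its mean strictly below its median, and Gumbel and Fr\'echet limits do not occur at this scale. For the Vasicek model with any number of counterparties, we prove that the dual potentials are unique and the limit is normal. The GEV shape observed in that model is therefore a finite-sample effect.

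We centre at $\E V_n$ throughout. This is necessary, because the bias can be much larger than $n^{-1/2}$ even for smooth losses \citep{MNW}. The bias is also the main difficulty, since it can favour some dual solutions over others in a way that changes with $n$. We do not estimate its size. We show that it changes by only $o(n^{-1/2})$ when $O(\sqrt n)$ observations are added. From this we deduce that $V_n$ is close to a concave function of finitely many cell frequencies, to which Ehrhard's inequality applies in the limit.

\subsection*{Related Literature}

Duality and stability for the MSP are due to \citet{GHS}. \citet{EMNP} rewrite the problem as a multi-marginal transport problem, and \citet{CMN} study a particle method for it.

For a constant spectrum the MSP is an optimal transport value, and its limit theory has followed two lines. The first uses the delta method and gives the extremum of a Gaussian process over the dual solutions. It covers finite spaces \citep{SM}, countable spaces under a summability condition \citep{TSM}, and more generally problems whose potentials form a Donsker class \citep{HKMS}, which restricts the dimension. The second uses the Efron--Stein inequality and gives normal limits around the mean in any dimension, for regular costs with unique potentials \citep{DL,DGL}. See \citet{Kono} for recent results on other transport functionals. We are not aware of a general description of the limits when both the Donsker property and uniqueness fail.

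Several of our tools come from earlier work. The combination of the Efron--Stein inequality with stability of potentials is that of \citet{DL}. Dual constraints that hold almost everywhere for the product measure, and weak limits of dual solutions, are used for graphons by \citet{HHP}. Inequality~\eqref{core} is the core property of the assignment game \citep{SS}, and monotonicity of the bias is familiar in stochastic programming \citep{MMW}. That a concave function of a Gaussian vector is distributed as a concave function of one Gaussian variable follows from \citet{Ehrhard}; see also \citet{PV}. Our examples use an infinite urn scheme of the kind studied by \citet{Karlin}.

\medskip
Section~\ref{Form} formulates the problem. Section~\ref{Analysis} studies the simulated dual solutions and the bias. Section~\ref{Asym} proves the limit theorem, and Section~\ref{Special} its converse. Section~\ref{CCR} treats counterparty credit risk, and Section~\ref{Concl} concludes.

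\section{Spectral Risk Measures and Problem Formulation}\label{Form}

\subsection{Notation}

Let $\mu,\nu$ be Borel probability measures on Polish spaces $\cX,\cY$. Let $\Pi(\mu,\nu)$ be the set of their couplings, and put $P=\mu\otimes\nu$. The norm and inner product of $\cL^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, while $\|\cdot\|_2$ is the $\cL^2$ norm of a random variable. We write $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. The symbol $\rightsquigarrow$ denotes convergence in distribution, $Z$ is a standard normal variable, and $\Phi$ is its distribution function. For a concave function, $g'$ is the right derivative.

We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{BLM}. If $W$ is a square-integrable function of independent variables, and $W^{(i)}$ is its value after the $i$th variable is resampled, then $\Var W\le\frac12\sum_i\E(W-W^{(i)})^2$.

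\subsection{Spectral Risk Measures}

A spectrum is a nondecreasing right-continuous function $\sigma:[0,1)\to[0,\infty)$ with integral one. We assume that it is bounded. For an integrable $\xi$ with quantile function $q_\xi$, put
\[
R_\sigma(\xi)=\int_0^1q_\xi(u)\sigma(u)\,du .
\]
The choice $\sigma\equiv1$ gives the mean, and $\sigma=(1-\alpha)^{-1}\one_{[\alpha,1)}$ gives $\mathrm{ES}_\alpha$.

Let $\cC$ be the set of nondecreasing convex $\|\sigma\|_\infty$-Lipschitz functions $C:\R\to\R$ such that $R_\sigma(\xi)\le\E C(\xi)$ for all integrable $\xi$. This set is convex and closed under pointwise limits. It contains $t\mapsto\|\sigma\|_\infty t_+$, and its elements satisfy $C(0)\ge0$. Moreover,
\begin{equation}\label{var}
R_\sigma(\xi)=\inf_{C\in\cC}\E C(\xi).
\end{equation}
Indeed, let $\xi$ be bounded, put $q_\xi(0)=\operatorname{ess\,inf}\xi$, and let $\gamma$ be the measure with $\gamma([0,u])=\sigma(u)$. By the minimization formula for ES \citep[Section 2]{GHS}, the function $C(t)=\int[(1-u)q_\xi(u)+(t-q_\xi(u))_+]\,d\gamma(u)$ belongs to $\cC$ and gives equality. Both sides of \eqref{var} are Lipschitz on $\cL^1$, so the general case follows.

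\subsection{Maximum Spectral Measures and Dual Problems}

The following assumptions hold throughout.
\begin{enumerate}
\item[\bf A.1] \emph{The spectrum $\sigma$ is bounded.}
\item[\bf A.2] \emph{The loss $L:\cX\times\cY\to\R$ is Borel, and $\|\sigma\|_\infty|L|\le A\oplus B$ for some nonnegative Borel functions $A\in\cL^2(\mu)$ and $B\in\cL^2(\nu)$.}
\end{enumerate}
Thus $|L|\le A\oplus B$ and $|C(L)-C(0)|\le A\oplus B$ for $C\in\cC$. Put $M=\int A\,d\mu+\int B\,d\nu$. The MSP is
\[
V_\sigma(\mu,\nu)=\sup\{R_\sigma(L(X,Y)):(X,Y)\sim\pi\in\Pi(\mu,\nu)\}.
\]

\begin{definition}
A triple $(C,\varphi,\psi)\in\cC\times\cL^1(\mu)\times\cL^1(\nu)$ is \emph{feasible} if $\varphi\oplus\psi\ge C(L)$, $P$-a.e. Let $D$ be the infimum of $\int\varphi\,d\mu+\int\psi\,d\nu$ over feasible triples, and let $\cD$ be the set of minimizers with $\int\varphi\,d\mu=0$. Put
\[
\cF=\{\varphi\oplus\psi:(C,\varphi,\psi)\in\cD\},\qquad
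s_-=\inf_{f\in\cF}\|f-D\|,\qquad s_+=\sup_{f\in\cF}\|f-D\|.
\]
\end{definition}

Note that $\|f-D\|^2=\Var_\mu\varphi+\Var_\nu\psi$, and that $\cD$ and $\cF$ are convex. We show below that they are nonempty, that $s_+<\infty$, and that $D=V_\sigma(\mu,\nu)$ when $L$ is continuous.

\subsection{The Simulated Problem}

Let $T_i=(X_i,Y_i)$, $i\ge1$, be independent with law $P$. Let $\mu_n,\nu_n$ be the empirical measures of the first $n$ values of $X_i$ and of $Y_i$. Define
\[
V_n=V_\sigma(\mu_n,\nu_n),\qquad v_n=\E V_n,\qquad W_n=nV_n,\qquad S_n=\sqrt n\,(V_n-v_n).
\]
We regard $V_n$ as the MSP of the matrix $L_{ij}=L(X_i,Y_j)$ with uniform marginals on $\{1,\dots,n\}$, and write $M_n=\frac1n\sum_{i\le n}(A(X_i)+B(Y_i))$.

By \eqref{var} and the minimax theorem, $W_n=\inf_C\max_\pi\sum\pi_{ij}C(L_{ij})$, where $\pi$ ranges over doubly stochastic matrices. The values $C(0)$ are bounded along a minimizing sequence, so the infimum is attained by the Arzel\`a--Ascoli theorem. Linear programming duality then gives an optimal triple $(C^n,\varphi^n,\psi^n)$ with
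\[
\varphi^n_i+\psi^n_j\ge C^n(L_{ij}),\qquad \sum_i\varphi^n_i=0,\qquad \sum_j\psi^n_j=W_n.
\]
Let $\pi^n$ be an optimal doubly stochastic matrix for the primal problem.

The set of optimal solutions is convex and has a closed graph, as a correspondence from $(L_{ij})$ into a $\sigma$-compact space. We take a Borel selection and average it over relabellings of the sample. The chosen solutions are then \emph{equivariant}: permuting $T_1,\dots,T_n$ permutes their indices and leaves $C^n$ unchanged.

Put $w^n_i=\varphi^n_i+\psi^n_i$. For nonempty $I\subseteq\{1,\dots,n\}$, let $W(I)$ be $|I|$ times the value of the problem built from $(T_i)_{i\in I}$. The restriction of a feasible triple is feasible, so
\begin{equation}\label{core}
W(I)\le\sum_{i\in I}w^n_i,\qquad\text{with equality for }I=\{1,\dots,n\}.
\end{equation}

\section{Mathematical Analysis of the Simulated Problem}\label{Analysis}

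\subsection{Preliminary Results}

The first lemma applies both to the original problem and, with $M_n$ in place of $M$, to the simulated one.

\begin{lemma}\label{Envelope}
We have $|D|\le M$. Every $(C,\varphi,\psi)\in\cD$ satisfies $0\le C(0)\le2M$ and, almost everywhere,
\begin{equation}\label{lower}
\varphi\ge C(0)-A-2M,\qquad\psi\ge C(0)-B-2M.
\end{equation}
For every $\lambda\in\R$,
\begin{equation}\label{upper}
\int(\varphi-A-\lambda)_+^2\,d\mu\le\int(2B+2M-\lambda)_+^2\,d\nu,
\end{equation}
and the same holds with $(\varphi,A,\mu)$ and $(\psi,B,\nu)$ interchanged. In particular, $\cF$ is bounded in $\cL^2(P)$.
\end{lemma}

\begin{proof}
The triple $(\|\sigma\|_\infty t_+,A,B)$ is feasible, so $D\le M$. Integrating the constraint against $P$ shows that the value of any feasible triple is at least $C(0)-M$. This gives the first two assertions. Integrating the constraint in one variable gives \eqref{lower}.

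The functions $\min(\varphi,A+\lambda)$ and $\max(\psi,C(0)+B-\lambda)$ form a feasible triple with $C$. By optimality and \eqref{lower},
\[
\int(\varphi-A-\lambda)_+\,d\mu\le\int(C(0)+B-\lambda-\psi)_+\,d\nu\le\int(2B+2M-\lambda)_+\,d\nu.
\]
Integration in $\lambda$ over a half-line gives \eqref{upper}. The other case is symmetric.
\end{proof}

For Borel $h\ge0$ and convex $\chi\ge0$, Jensen's inequality and equivariance give
\begin{equation}\label{jensen}
\E\chi\Big(\sum_j\pi^n_{ij}h(Y_j)\Big)\le\frac1n\E\sum_{k,j}\pi^n_{kj}\chi(h(Y_j))=\E\chi(h(Y_1)).
\end{equation}
The same holds for column averages and for ordinary sample averages. Hence such averages of an integrable function are uniformly integrable in $n$, and so are their squares if the function is square integrable.

\begin{lemma}\label{Increments}
For $n\ge2$, let $\Delta^n_i=W_n-W(\{1,\dots,n\}\setminus\{i\})$. Then
\begin{equation}\label{gap}
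\Delta^n_i-w^n_i\ge0,\qquad\E(\Delta^n_i-w^n_i)=(n-1)(v_n-v_{n-1}).
\end{equation}
The sequences $(w^n_1)^2$, $(\Delta^n_1)^2$ and $S_n^2$ are uniformly integrable.
\end{lemma}

\begin{proof}
Statement \eqref{gap} follows from \eqref{core} and $\E w^n_i=v_n$. Taking expectations in \eqref{upper} for the simulated problem gives
\[
\E(\varphi^n_1-A(X_1)-\lambda)_+^2\le\E(2B(Y_1)+2M_n-\lambda)_+^2.
\]
Together with \eqref{lower} and the corresponding bounds for $\psi^n_1$, this proves the claim for $w^n_1$.

Next, $W_n\le\sum\pi^n_{ij}C^{n-1}(L_{ij})$. Extend $\varphi^{n-1}$ and $\psi^{n-1}$ by zero at index $n$, so that $W_{n-1}=\sum\pi^n_{ij}(\varphi^{n-1}_i+\psi^{n-1}_j)$. Feasibility and Lemma~\ref{Envelope} yield
\[
w^n_n\le\Delta^n_n\le2\sum_{i=n\text{ or }j=n}\pi^n_{ij}\big(A(X_i)+B(Y_j)+M_{n-1}\big).
\]
The claim for $\Delta^n_1$ follows from \eqref{jensen} and symmetry.

Finally, $W_n-\E W_n$ is the sum of the martingale differences
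\[
\E[\Delta^n_i\mid T_1,\dots,T_i]-\E[\Delta^n_i\mid T_1,\dots,T_{i-1}].
\]
Split each $\Delta^n_i$ according to whether $|\Delta^n_i|\le\lambda$. This writes $S_n$ as a sum of two martingales. The first has increments bounded by $2\lambda/\sqrt n$, so its fourth moment is bounded in $n$. The second has $\cL^2$ norm at most $\|\Delta^n_1\one_{\{|\Delta^n_1|>\lambda\}}\|_2$, which is uniformly small for large $\lambda$.
\end{proof}

\subsection{Stability of Dual Solutions}

Put $|C|_*=\sup_t|C(t)|/(1+t^2)$. The norm $|C|_*+\|\varphi\|_{\cL^2(\mu)}+\|\psi\|_{\cL^2(\nu)}$ makes $\cD$ a separable metric space. For $d=(C,\varphi,\psi)\in\cD$, with Borel versions fixed, define
\[
\dist_n(d)=|C^n-C|_*+\Big(\frac1n\sum_i(\varphi^n_i-\varphi(X_i))^2\Big)^{1/2}
+\Big(\frac1n\sum_j(\psi^n_j-\psi(Y_j))^2\Big)^{1/2}.
\]

\begin{proposition}\label{Stability}
The set $\cD$ is nonempty, $V_n\to D$ almost surely, and $v_n\to D$. For every function $r:\cD\to(0,\infty)$, there are $d^1,d^2,\ldots\in\cD$ such that
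\[
k_n=\inf\{k:\dist_n(d^k)<r(d^k)\}
\]
satisfies $\limsup_nk_n<\infty$ almost surely.
\end{proposition}

\begin{proof}
By separability, countably many of the open balls with centre $d$ and radius $r(d)$ cover $\cD$, which for now may be empty. Let $d^k$ be their centres. Passing to finer Polish topologies with the same Borel sets \citep[Theorem 13.11]{Kechris}, we may assume that $A$, $B$ and the potentials of every $d^k$ are continuous. Choose bounded continuous $L^l$ with $\int\min(1,|L-L^l|)\,dP\to0$. Almost surely, the following hold.
\begin{enumerate}
\item[(a)] $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, and the empirical second moments of $A$, $B$ and the potentials of every $d^k$ converge to their expectations.
\item[(b)] $\int\min(1,|L-L^l|)\,d(\mu_n\otimes\nu_n)\to\int\min(1,|L-L^l|)\,dP$ for every $l$.
\item[(c)] $\limsup V_n\le D$.
\end{enumerate}
Here (b) follows from the bounded differences inequality and the Borel--Cantelli lemma. For (c), a fixed feasible triple almost surely satisfies the constraint at all pairs $(X_i,Y_j)$. We apply the law of large numbers to each member of a minimizing sequence.

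Fix such an outcome and any subsequence. Put
\[
\rho_n=\frac1n\sum_i\delta_{(X_i,\varphi^n_i)},\qquad\tau_n=\frac1n\sum_j\delta_{(Y_j,\psi^n_j)}.
\]
By (a) and Lemma~\ref{Envelope}, these measures are tight, the squares of their real coordinates are uniformly integrable, and $C^n(0)$ is bounded. Along a further subsequence, $\rho_n\to\rho$, $\tau_n\to\tau$ and $|C^n-C|_*\to0$ for some $C\in\cC$.

The function $\min(1,(C(L^l(x,y))-a-b)_+)$ of $((x,a),(y,b))$ is bounded and continuous. By feasibility, its integral against $\rho_n\otimes\tau_n$ is at most
\[
o(1)+\|\sigma\|_\infty\int\min(1,|L-L^l|)\,d(\mu_n\otimes\nu_n).
\]
Letting $n\to\infty$ and then $l\to\infty$ gives $a+b\ge C(L(x,y))$, $\rho\otimes\tau$-a.e.

Let $\rho_x$ and $\tau_y$ be the conditional laws of $a$ and $b$. For $P$-a.e.\ $(x,y)$ the last inequality holds almost everywhere for the product $\rho_x\otimes\tau_y$. Therefore
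\[
\varphi(x)=\inf\supp\rho_x,\qquad\psi(y)=\inf\supp\tau_y
\]
satisfy $\varphi\oplus\psi\ge C(L)$, $P$-a.e. These functions are integrable: they lie below the conditional means, and the constraint at one suitable value of the other variable bounds them from below. Hence
\[
D\le\int\varphi\,d\mu+\int\psi\,d\nu\le\int a\,d\rho+\int b\,d\tau=\lim V_n\le D.
\]
Equality forces $\rho_x=\delta_{\varphi(x)}$ and $\tau_y=\delta_{\psi(y)}$ almost everywhere, and $d=(C,\varphi,\psi)\in\cD$.

By weak convergence and uniform integrability, $\dist_n(d^k)$ converges along this subsequence to the distance from $d$ to $d^k$. That distance is less than $r(d^k)$ for some $k$. Thus every subsequence has a further one along which $V_n\to D$ and $k_n$ is eventually bounded, which proves the almost sure statements. Since $|V_n|\le M_n$, we also have $v_n\to D$.
\end{proof}

\begin{corollary}\label{Finite}
For every $\ve>0$, there are a finite set $F\subseteq\cF$ and random elements $f_n$ of $F$, symmetric in $T_1,\dots,T_n$, such that $\limsup_n\|w^n_1-f_n(T_1)\|_2\le\ve$.
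\end{corollary}

\begin{proof}
Take $r\equiv\ve/2$, and let $f^k\in\cF$ correspond to $d^k$. Put $f_n=f^{k_n}$ if $k_n\le\bar k$, and $f_n=f^1$ otherwise. By equivariance, the first event contributes at most $\ve^2/4$ to the second moment. By uniform integrability, the second event eventually contributes at most $\ve^2/4$ if $\bar k$ is large.
\end{proof}

\subsection{Regularity of the Bias}

By \eqref{gap}, $v_n$ is nondecreasing. Although we have no rate for $D-v_n$, we can control the increments of $v_n$.

\begin{proposition}\label{Bias}
If the integers $t=t_n$ satisfy $t\to\infty$ and $t/n\to0$, then $v_n-v_{n-t}=o(t/n)$.
\end{proposition}

\begin{proof}
Put $m=n-t$. Since $\E(W_n-W_m)=m(v_n-v_m)+tv_n$ and $v_n\to D$, it suffices to prove that $\limsup\E(W_n-W_m)/t\le D$. Fix $\ve>0$.

\smallskip\noindent\emph{Step 1: choice of radii.} Let $d=(C,\varphi,\psi)\in\cD$. By optimality, $\psi(y)$ is the $\mu$-essential supremum of $C(L(\cdot,y))-\varphi$ for $\nu$-a.e.\ $y$. For $\kappa\in(0,1)$, put
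\[
N_\kappa(y)=\{x:C(L(x,y))-\varphi(x)\ge\psi(y)-\ve,\ |L(x,y)|\le1/\kappa\}.
\]
The sets $\cY_\kappa=\{y:\mu(N_\kappa(y))\le2\kappa\}$ then decrease to a null set as $\kappa\downarrow0$. Let $h=|\psi|+B+2M+2$. Choose $\kappa=\kappa(d)$ so that $\int_{\cY_\kappa}h\,d\nu\le\ve$, and so that the same condition holds with the factors interchanged. Set
\[
r=r(d)=\frac{\ve\kappa^2}{2+2\int A^2d\mu+2\int B^2d\nu}.
\]

\smallskip\noindent\emph{Step 2: a lower bound on the simulated potentials.} Fix $d$. Call $j\le n$ \emph{poor} if fewer than $\kappa n$ of $X_1,\dots,X_n$ lie in $N_\kappa(Y_j)$, and put
\[
e_j=3\ve+h(Y_j)\one_{\{j\text{ poor}\}}.
\]
Define $e'_i$ in the same way, with the factors interchanged. Given $Y_j\notin\cY_\kappa$, the probability that $j$ is poor tends to zero uniformly. Hence $\frac1n\sum_j(e_j+e'_j)\le8\ve+o_\PP(1)$.

Consider the event $E_d=\{\dist_m(d)<r,\ M_m\le M+1\}$, and take $n$ so large that $t<\kappa n/2$. On $E_d$ we have $|C^m-C|\le\ve$ on $[-1/\kappa,1/\kappa]$, and $\varphi^m_i>\varphi(X_i)+\ve$ for at most $\kappa n/4$ indices $i\le m$. If $j\le m$ is not poor, there is therefore an $i\le m$ with $X_i\in N_\kappa(Y_j)$ and $\varphi^m_i\le\varphi(X_i)+\ve$. Then
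\[
\psi^m_j\ge C^m(L_{ij})-\varphi^m_i\ge\psi(Y_j)-3\ve.
\]
For poor indices we use \eqref{lower}. Arguing likewise for $\varphi$, we obtain on $E_d$
\begin{equation}\label{onesided}
\psi(Y_j)-\psi^m_j\le e_j,\qquad\varphi(X_i)-\varphi^m_i\le e'_i\qquad(i,j\le m).
\end{equation}

\smallskip\noindent\emph{Step 3: adding $t$ observations.} Extend $\varphi^m,\psi^m$ to the indices $i>m$ by $\varphi(X_i),\psi(Y_i)$. The excess $C^m(L_{ij})-\varphi^m_i-\psi^m_j$ is nonpositive for $i,j\le m$. For all other pairs, feasibility of $d$ and \eqref{onesided} bound it, almost surely on $E_d$, by
\[
r(1+L_{ij}^2)+e_j\one_{\{j\le m\}}+e'_i\one_{\{i\le m\}}.
\]
Since $W_n\le\sum\pi^n_{ij}C^m(L_{ij})$, it follows that on $E_d$
\begin{equation}\label{add}
W_n-W_m\le\sum_{m<i\le n}\big(\varphi(X_i)+\psi(Y_i)+u_i\big),
\end{equation}
where, for every $i\le n$,
\[
u_i=\sum_j\pi^n_{ij}\big(e_j+r(1+L_{ij}^2)\big)+\sum_j\pi^n_{ji}\big(e'_j+r(1+L_{ji}^2)\big).
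\]
The vector $(u_1,\dots,u_n)$ is exchangeable, and $u_1$ is uniformly integrable by \eqref{jensen}. For exchangeable variables in $[0,\lambda]$, the average of the last $t$ differs from the full average by at most $\lambda/\sqrt t$ in $\cL^2$. Truncation therefore gives
\[
\frac1t\sum_{m<i\le n}u_i=\frac1n\sum_{i\le n}u_i+o_\PP(1)\le10\ve+o_\PP(1).
\]
The last step uses double stochasticity, $L^2\le2A^2\oplus2B^2$, and the choice of $r$. By the law of large numbers, the right side of \eqref{add} is thus at most $t(D+10\ve+o_\PP(1))$.

By Proposition~\ref{Stability}, a fixed finite union of events $E_d$ has probability as close to one as we wish, for all large $n$. Hence $((W_n-W_m)/t-D-10\ve)_+\to0$ in probability. By Lemma~\ref{Increments}, $(W_n-W_m)/t$ is bounded in $\cL^2$, so we may take expectations. Now let $\ve\downarrow0$.
\end{proof}

\section{Asymptotic Distributions}\label{Asym}

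Let $\cQ=\{Q_a\}$ be a finite Borel partition of $\cX\times\cY$ with $p_a=P(Q_a)>0$. Write $f^\cQ$ for the conditional expectation of $f$ given $\cQ$. The \emph{label} of $T_i$ is the cell containing it, and $K_n=(K_{n,a})$ is the vector of cell counts of $T_1,\dots,T_n$. By symmetry, the conditional expectation of $V_n$ given the labels is $\E[V_n\mid K_n]$.

\subsection{Reduction to Cell Counts}

\begin{proposition}\label{Counts}
Let $\ve$ and $F$ be as in Corollary~\ref{Finite}. If $\sum_{f\in F}\|f-f^\cQ\|^2\le\ve^2$, then
\[
\limsup_n\|S_n-\E[S_n\mid K_n]\|_2\le3\ve.
\]
\end{proposition}

\begin{proof}
Proposition~\ref{Bias} with $t=\lfloor n^{1/4}\rfloor$ gives integers $m=m_n\in[n-t,n)$ with $m(v_{m+1}-v_m)\to0$. Since $\|W_n-W_m\|_2=O(n^{1/4})$, it suffices to prove the bound with $m$ in place of $n$.

Given the labels, the observations are independent. Resampling $T_1$ within its cell amounts to replacing it by $T_{m+1}$ under the change of measure with bounded density
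\[
\vartheta=\sum_ap_a^{-1}\one_{\{T_1,T_{m+1}\in Q_a\}}.
\]
The conditional Efron--Stein inequality therefore gives
\begin{equation}\label{ES}
\|S_m-\E[S_m\mid K_m]\|_2^2\le\tfrac12\E\big[\vartheta\,(\Delta^{m+1}_1-\Delta^{m+1}_{m+1})^2\big].
\end{equation}
Write $\Delta^{m+1}_i=\gamma_i+r_i+f_{m+1}(T_i)$, where $\gamma_i=\Delta^{m+1}_i-w^{m+1}_i$ and $r_i=w^{m+1}_i-f_{m+1}(T_i)$. We bound the three contributions, using the symmetry between the indices $1$ and $m+1$.

By Lemma~\ref{Increments}, $\gamma_1$ is nonnegative, its mean tends to zero, and its square is uniformly integrable. So $\E[\vartheta\gamma_1^2]\to0$.

In $\E[\vartheta r_1^2]$, equivariance lets us average over the index $j\in\{2,\dots,m+1\}$ that plays the role of $m+1$. The averaged density is at most $\max_aK_{m+1,a}/(mp_a)$, which is bounded and tends to one in probability. Since $r_1^2$ is uniformly integrable, $\limsup\E[\vartheta r_1^2]\le\ve^2$.

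Finally,
\[
\E\big[\vartheta(f_{m+1}(T_1)-f_{m+1}(T_{m+1}))^2\big]\le\sum_{f\in F}2\|f-f^\cQ\|^2\le2\ve^2.
\]
The right side of \eqref{ES} is thus at most $\frac12(2+\sqrt2)^2\ve^2+o(1)\le9\ve^2+o(1)$.
\end{proof}

\subsection{Asymptotic Concavity}

Let $H\subseteq\cL^2(P)$ be the finite-dimensional space of $\cQ$-measurable functions with mean zero, and put
\[
G_n=\sqrt n\sum_a\Big(\frac{K_{n,a}}{np_a}-1\Big)\one_{Q_a}\in H.
\]
By the multinomial central limit theorem, $G_n\rightsquigarrow G$, a standard Gaussian vector in $H$.

\begin{proposition}\label{Concave}
Every subsequence has a further subsequence along which $\E[S_n\mid K_n]\rightsquigarrow\Lambda(G)$, where $\Lambda:H\to\R$ is concave and
\begin{equation}\label{slopes}
\Lambda(h+h')-\Lambda(h)\ge\inf_{f\in\cF}\langle h',f\rangle\qquad(h,h'\in H).
\end{equation}
\end{proposition}

\begin{proof}
Given labels with counts $k$, the conditional mean of $w^n_i$ depends only on $k$ and the label $a$ of $T_i$. Call it $\bar w^k_a$, with value zero for empty cells, and regard $\bar w^k$ as a $\cQ$-measurable function. By \eqref{core},
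\begin{equation}\label{planes}
\E[W_n\mid K_n=k]=\sum_ak_a\bar w^k_a,\qquad
\E[W_m\mid K_m=k']\le\sum_ak'_a\bar w^k_a
\end{equation}
whenever $k'\le k$ coordinatewise and $m=\sum_ak'_a$. For the inequality, take $I$ to consist of the first $k'_a$ indices with label $a$, for each $a$.

We claim that the distance from $\bar w^{K_n}$ to $\cF^\cQ=\{f^\cQ:f\in\cF\}$ tends to zero in probability. Apply Corollary~\ref{Finite} with an arbitrary $\ve'>0$. The law of large numbers for the finitely many functions $(f-f^\cQ)\one_{Q_a}$ gives
\[
\limsup_n\E\Big|\frac1n\sum_{i:T_i\in Q_a}\big(w^n_i-f_n^\cQ(T_i)\big)\Big|\le\ve'.
\]
Now condition on the labels. The conditional mean of $f_n^\cQ$ lies in the convex set $\cF^\cQ$, and $K_{n,a}/n\to p_a>0$. As $\ve'$ is arbitrary, the claim follows. Choose $\eta_n\to0$ such that this distance is at most $\eta_n$ with probability tending to one.

By Proposition~\ref{Bias} and a diagonal argument, there are integers $t=t_n=o(n)$ with
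\[
t/\sqrt n\to\infty,\qquad\sqrt n\,(v_n-v_m)\to0,\qquad\text{where }m=n-t.
\]
Let $\cK_n$ be the set of count vectors $k$ of total $n$ such that $k\ge(n-t/2)p$ and $\bar w^k$ is within $\eta_n$ of $\cF^\cQ$. With probability tending to one, $K_n\in\cK_n$ and $K_m\le(n-t/2)p$. The functions
\[
\Psi_n(q)=\min_{k\in\cK_n}\sum_aq_a\bar w^k_a
\]
are concave and uniformly Lipschitz. On the event just described, \eqref{planes} gives
\[
\E[V_m\mid K_m]\le\Psi_n(K_m/m),\qquad\Psi_n(K_n/n)\le\E[V_n\mid K_n].
\]
Also $K_n/n-K_m/m=O_\PP(\sqrt t/n)=o_\PP(n^{-1/2})$. Put
\[
U_n=\E[S_n\mid K_n],\qquad U_n'=\sqrt n\,(\E[V_m\mid K_m]-v_n).
\]
With probability tending to one, we then have
\[
U_n'-o_\PP(1)\le\sqrt n\,(\Psi_n(K_n/n)-v_n)\le U_n.
\]
The difference $U_n-U_n'$ is bounded in $\cL^2$, its mean tends to zero, and its negative part tends to zero in probability. It therefore tends to zero in $\cL^1$. Hence $U_n=\Lambda_n(G_n)+o_\PP(1)$, where
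\[
\Lambda_n(h)=\min_{k\in\cK_n}\Big\{\langle h,\bar w^k\rangle+\sqrt n\,\big(\langle1,\bar w^k\rangle-v_n\big)\Big\}.
\]
These functions are concave and uniformly Lipschitz, and they satisfy \eqref{slopes} up to an error $\eta_n\|h'\|$. Since $U_n$ and $G_n$ are tight, $\Lambda_n(0)$ is bounded. Any locally uniform subsequential limit $\Lambda$ has the required properties.
\end{proof}

\subsection{The Limit Theorem}

\begin{definition}
For $0\le a\le b<\infty$, let $\cG[a,b]$ be the set of concave functions $g:\R\to\R$ with $a\le g'\le b$ and $\E g(Z)=0$.
\end{definition}

We use three classical facts about a standard Gaussian vector $G$. Let $E,E'$ be closed convex sets with $\PP(G\in E)\ge\Phi(x)$ and $\PP(G\in E')\ge\Phi(x')$. Let $\mathbb B$ be the closed unit ball, $e\in\mathbb B$, $t\ge0$ and $\lambda\in[0,1]$. Then
\begin{gather*}
\PP(G\in\lambda E+(1-\lambda)E')\ge\Phi(\lambda x+(1-\lambda)x'),\\
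\PP(G\in E+t\mathbb B)\ge\Phi(x+t),\qquad\PP(G\in E+te)\ge\Phi(x-t).
\end{gather*}
These are the inequality of \citet{Ehrhard}, the Gaussian isoperimetric inequality \citep{Borell}, and the Neyman--Pearson lemma for a shift of the mean.

\begin{lemma}\label{Gauss}
Let $\Lambda$ be concave and $b$-Lipschitz, with $\E\Lambda(G)=0$. Suppose that there are $e\in\mathbb B$ and $a\ge0$ with $\Lambda(h+te)\ge\Lambda(h)+at$ for all $h$ and all $t\ge0$. Then $\Lambda(G)$ has the law of $g(Z)$ for some $g\in\cG[a,b]$.
\end{lemma}

\begin{proof}
Put $g(z)=\max\{c:\PP(\Lambda(G)\ge c)\ge\Phi(-z)\}$. This is the upper quantile of $\Lambda(G)$ at level $\Phi(z)$, so $g(Z)$ has the right law. The closed convex set $E_z=\{\Lambda\ge g(z)\}$ has probability at least $\Phi(-z)$. On the sets $\lambda E_z+(1-\lambda)E_{z'}$, $E_z+t\mathbb B$ and $E_z+te$, the function $\Lambda$ is at least $\lambda g(z)+(1-\lambda)g(z')$, $g(z)-bt$ and $g(z)+at$, respectively. The three inequalities above give, in turn, concavity of $g$, $g(z-t)\ge g(z)-bt$, and $g(z+t)\ge g(z)+at$.
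\end{proof}

\begin{theorem}[Limit Laws]\label{Main}
Assume A.1 and A.2. Every subsequence has a further subsequence along which
\[
\sqrt n\,(V_n-\E V_n)\rightsquigarrow g(Z)\quad\text{and}\quad n\Var V_n\to\Var g(Z)
\]
for some $g\in\cG[s_-,s_+]$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Increments}, we may pass to a subsequence along which $S_n\rightsquigarrow S$, with convergence of second moments. Let $f_0$ be the element of least norm in the closure of the convex set $\cF-D$. Then $\|f_0\|=s_-$, and $\langle f_0,f-D\rangle\ge s_-^2$ for all $f\in\cF$.

Fix $\ve>0$ and choose $\cQ$ as in Proposition~\ref{Counts}. If $s_-\le\ve$, put $e=0$. Otherwise choose $\cQ$ fine enough that also $\|f_0-f_0^\cQ\|\le\ve s_-/s_+$, and put $e=f_0^\cQ/s_-$. In both cases $e\in H$, $\|e\|\le1$, and $\langle e,f\rangle\ge(s_--\ve)_+$ for all $f\in\cF$.

Let $\Lambda$ be given by Proposition~\ref{Concave}. By \eqref{slopes}, it is $s_+$-Lipschitz and increases at rate at least $(s_--\ve)_+$ in the direction $e$. Moreover $\E\Lambda(G)=0$, since $\E[S_n\mid K_n]$ is centred and bounded in $\cL^2$. By Lemma~\ref{Gauss}, $\Lambda(G)$ has the law of $g_\ve(Z)$ with $g_\ve\in\cG[(s_--\ve)_+,s_+]$.

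The quadratic Wasserstein distance is lower semicontinuous under weak convergence. By Proposition~\ref{Counts}, the distance between the laws of $S$ and $g_\ve(Z)$ is therefore at most $3\ve$. The functions $g_\ve$ are uniformly Lipschitz and centred, so they have a locally uniform limit point $g\in\cG[s_-,s_+]$ as $\ve\downarrow0$. Then $S$ has the law of $g(Z)$.
\end{proof}

If $\cF$ has one element, then $\cG[s_-,s_+]$ contains only $g(z)=s_+z$, and the whole sequence converges to $N(0,s_+^2)$. In general the theorem restricts the shape of the limit. Recall that, up to location and scale, the GEV law with shape parameter $\zeta$ has distribution function $\exp(-(1+\zeta x)_+^{-1/\zeta})$, read as $\exp(-e^{-x})$ when $\zeta=0$.

\begin{corollary}\label{Shape}
Suppose that $b_n(V_n-a_n)\rightsquigarrow\xi$ along a subsequence, for constants $a_n$ and $b_n>0$ and a nondegenerate $\xi$. Assume that $b_n=\sqrt n$ or that $s_->0$.
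\begin{enumerate}
\item The mean of $\xi$ is at most its median, with equality if and only if $\xi$ is normal.
\item If $\xi$ has a GEV distribution, its shape parameter is $-1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{Main} and convergence of types, $\xi$ has the law of $g(Z)$ for a nonconstant, nondecreasing, concave, Lipschitz $g$. Its median is $g(0)$. Jensen's inequality gives $\E g(Z)\le g(0)$, with equality only for affine $g$.

As $z\to-\infty$, $g(z)/z$ tends to some $s\in(0,\infty)$. Hence $-\log\PP(\xi\le-x)\sim x^2/(2s^2)$ as $x\to\infty$. For a GEV law this quantity is eventually infinite if $\zeta>0$, grows exponentially if $\zeta=0$, and is of order $x^{-1/\zeta}$ if $\zeta<0$.
\end{proof}

The GEV law with $\zeta=-1/2$ is, up to location and scale, that of $-|G|$ for a standard Gaussian vector in the plane. By Lemma~\ref{Gauss} and the next theorem, it does occur.

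\section{The Special Cases of Optimal Transport and Expected Shortfall}\label{Special}

In this section the spaces are countable and discrete, so every loss is continuous.

\begin{theorem}[Attainment]\label{Converse}
Let $b>0$ and $\sigma\equiv1$.
\begin{enumerate}
\item For every $g\in\cG[0,b]$, there is a problem with countable spaces and a bounded loss for which $S_n\rightsquigarrow g(Z)$.
\item There is a single such problem for which every $g(Z)$, $g\in\cG[0,b]$, is a subsequential limit of $S_n$.
\end{enumerate}
For $\mathrm{ES}_\alpha$ with $\alpha\in(0,1)$, both statements hold with $\cG[0,b]$ replaced by the set of its elements that have slope $b$ on $(-\infty,0)$.
\end{theorem}

Theorems~\ref{Main} and~\ref{Converse} together show that the limit laws of all problems satisfying A.1 and A.2 are exactly the laws of $g(Z)$ with $g\in\bigcup_b\cG[0,b]$.

The construction uses rare states that have enough partners in the population but too few in the sample. For independent Poisson variables with the indicated means, put $\omega(\lambda)=\E(\mathrm{Poi}(\lambda)-\mathrm{Poi}(2\lambda))_+$. Choose $c>0$ with $\int_0^\infty\omega(cu^{-2})\,du=1$. The integral is proportional to $\sqrt c$, and it is finite by the Poisson limit of Lemma~\ref{Overflow}(a) below. Define
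\[
J=\{(l,i)\in\mathbb N^2:l\ge1,\ i\ge2^li_0\},\qquad m_{(l,i)}=ci^{-2},\qquad z_{(l,i)}=l-\{i\sqrt2\},
\]
where $\{\cdot\}$ is the fractional part. By taking $i_0$ large, we can make $\sum_Jm_j$ as small as needed.

Suppose that $\mu$ and $\nu$ give masses $m_j$ and $2m_j$ to each $j\in J$. Let $N_j$ and $N'_j$ be the numbers of $X$- and $Y$-observations at $j$. We say that state $j$ has $O_j=(N_j-N'_j)_+$ \emph{overflow points}, each with mark $z_j$. For nonincreasing $\theta:(0,\infty)\to[0,b]$, let $\Sigma_n(\theta,x)$ be the sum of the $x$ largest values of $\theta$ at these marks. The list is padded with zeros, and the sum is interpolated linearly for noninteger $x\ge0$.

\begin{lemma}\label{Overflow}\
\begin{enumerate}
\item[(a)] $\E O_j\le nm_je^{-nm_j/6}$.
\item[(b)] $\Var(\sum_j\theta_jO_j)=o(n)$, uniformly over weights $|\theta_j|\le1$.
\item[(c)] $n^{-1/2}\Sigma_n(\theta,u\sqrt n)-\int_0^u\theta(z)\,dz\to0$ in probability, uniformly in $\theta$ and in bounded $u\ge0$.
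\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\tilde N$ be binomial with parameters $n-1$ and $m_j$, independent of $N'_j$. Then
\[
\E O_j\le\E\big[N_j\one_{\{N_j>N'_j\}}\big]=nm_j\PP(\tilde N\ge N'_j)\le nm_j\E\,2^{(\tilde N-N'_j)/2}\le nm_je^{-(3-2\sqrt2)nm_j}.
\]

(b) Resampling one $X$- or $Y$-observation changes the sum by at most $2$. There is no change unless the old or the new value is a state $j\in J$ at which the remaining observations have $N_j\ge N'_j$. For each fixed $j$, this last event has probability tending to zero. Dominated convergence and the Efron--Stein inequality give the claim.

(c) By Poisson approximation, $\E O_{(l,i)}-\omega(cn/i^2)\to0$ uniformly for $i/\sqrt n$ in compact subsets of $(0,\infty)$. For each $l$, part (a) controls the sum over the remaining $i$. Equidistribution of $\{i\sqrt2\}$ and the choice of $c$ give $n^{-1/2}\sum_{z_j\le z}\E O_j\to z$ for every $z>0$, as only finitely many $l$ contribute. By (b), $n^{-1/2}\sum_{z_j\le z}O_j\to z$ in probability. Hence the $k$th smallest mark is $k/\sqrt n+o_\PP(1)$, uniformly for bounded $k/\sqrt n$. Finally, moving the argument of a monotone $[0,b]$-valued function by at most $\eta$ changes its integral by at most $b\eta$.
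\end{proof}

\begin{proof}[Proof of Theorem~\ref{Converse}]
\emph{Optimal transport, part 1.} After rescaling $g$ and $b$, it suffices to obtain the limit $g(Z/\sqrt2)-\E g(Z/\sqrt2)$ for every concave $g$ with $0\le g'\le b$.

Let $\cX=\cY=\{0,1\}\times(J\cup\{*\})$, and call the first coordinate the block. Give $(k,j)$, $j\in J$, the masses $m_j$ under $\mu$ and $2m_j$ under $\nu$. Put the remaining mass on $(0,*)$ and $(1,*)$, so that each block has mass $1/2$ under both measures. Define
\[
\tau(0,j)=g'(z_j),\qquad\tau(0,*)=0,\qquad\tau(1,j)=-g'(-z_j),\qquad\tau(1,*)=-b,
\]
and
\[
L(x,y)=\tau(x)\one_{\{x,y\text{ in different blocks}\}}-3b\,\one_{\{x\in\{0,1\}\times J,\ y\ne x\}}.
\]

The simulated problem is an assignment problem. At each state $x\in\{0,1\}\times J$, an optimal assignment forms as many pairs $(x,x)$ as possible. Otherwise we could replace pairs $(x,y')$ and $(x',x)$, with $x',y'\ne x$, by $(x,x)$ and $(x',y')$. This saves at least $3b$ in the second term of $L$ and loses at most $2b$ in the first.

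The remaining $X$-points are the overflow points, each of which pays $3b$, and the points at $(0,*)$ and $(1,*)$. Let $R_n$ be the number of $X$-observations in block $0$ minus the number of $Y$-observations in that block, so that $R_n/\sqrt n\rightsquigarrow Z/\sqrt2$. We may send any of the remaining $X$-points to the other block, provided that the number leaving block $0$ minus the number leaving block $1$ is $R_n$.

By concavity, $\tau(0,\cdot)+\tau(1,\cdot)\le0$ for all arguments, so it is optimal to send points in one direction only. If $R_n\ge0$, the best choice earns $\Sigma_n(g',R_n)$, computed in block $0$. If $R_n<0$, it earns $\Sigma_n(\theta,|R_n|)-b|R_n|$, computed in block $1$ with $\theta(z)=b-g'(-z)$. In both cases Lemma~\ref{Overflow}(c) gives
\begin{equation}\label{example}
\frac{W_n}{\sqrt n}=-\frac{3b}{\sqrt n}\sum_{k,j}O_{(k,j)}+g\Big(\frac{R_n}{\sqrt n}\Big)-g(0)+o_\PP(1),
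\end{equation}
uniformly in $g$. The remainder is at most $2b|R_n|/\sqrt n$ in absolute value, so it also tends to zero in $\cL^1$. After centring, the first term vanishes by Lemma~\ref{Overflow}(b). This proves part 1.

\smallskip\noindent\emph{Optimal transport, part 2.} Choose concave functions $g_r$ with slopes in $[0,b]$ and $g_r(0)=0$, such that every function of this kind is a locally uniform limit point of $(g_r)$. Put $I_r=2^{2^r}$, $r\ge0$. In the definition of $\tau$, use $g_r$ at the states $(l,i)$ with $I_r\le i<I_{r+1}$. Optimal assignments still form as many pairs $(x,x)$ as possible, since that argument used only $|\tau|\le b$.

Take $n=I_r^3$. Each $i$ occurs in at most $\log_2i$ states of $J$. By Lemma~\ref{Overflow}(a), the expected number of overflow points with $i\notin[I_r,I_{r+1})$ is
\[
O\Big(I_r\log I_r+n\sum_{i\ge I_r^2}\frac{\log i}{i^2}\Big)=O(I_r\log I_r)=o(\sqrt n).
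\]
So $W_n$ differs by $o(\sqrt n)$ in $\cL^1$ from the value of the problem built from $g_r$ alone. Thus \eqref{example} holds with $g=g_r$ along these $n$, and part 2 follows.

\smallskip\noindent\emph{Expected Shortfall.} Let $g$ have slope $b$ on $(-\infty,0)$. Take $\cX=\cY=J\cup\{*,\dagger\}$, with the masses above on $J$, with $\mu(\dagger)=\alpha$, and with all remaining mass at $*$. Put
\[
L(\dagger,y)=-b,\qquad L(*,y)=0,\qquad L(j,y)=-g'(z_j)\one_{\{y\ne j\}}.
\]
Forming as many pairs $(j,j)$ as possible gives the stochastically largest loss. Let $R_n=\#\{i\le n:X_i\ne\dagger\}-n(1-\alpha)$. Summing the largest $n(1-\alpha)$ losses gives
\[
(1-\alpha)W_n=-\sum_jg'(z_j)O_j+\Sigma_n\big(g',(R_n)_+\big)-b\,(-R_n)_+.
\]
By Lemma~\ref{Overflow}, $S_n$ converges in distribution to $(1-\alpha)^{-1}g(\sqrt{\alpha(1-\alpha)}\,Z)$ minus its mean. Rescaling gives part 1. Part 2 follows by using functions $g_r$ on the ranges $[I_r,I_{r+1})$ as before.
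\end{proof}

\section{Counterparty Credit Risk}\label{CCR}

We first relate $D$ to the MSP.

\begin{lemma}\label{Continuous}
We always have $D\le V_\sigma(\mu,\nu)$. If $L$ is continuous, every feasible triple satisfies its constraint on a product $\cX_0\times\cY_0$ of sets of full measure, and $D=V_\sigma(\mu,\nu)$.
\end{lemma}

\begin{proof}
The measure $\bar\pi=\E[\frac1n\sum\pi^n_{ij}\delta_{(X_i,Y_j)}]$ belongs to $\Pi(\mu,\nu)$, and $v_n\le\int C(L)\,d\bar\pi$ for all $C\in\cC$. By \eqref{var}, $v_n\le V_\sigma(\mu,\nu)$, and we let $n\to\infty$.

By Lusin's theorem, a set $\cX_0$ of full measure is a countable union of compact sets on each of which $\varphi$ is continuous and the restriction of $\mu$ has full support. Choose $\cY_0$ likewise. If $L$ is continuous, the constraint holds everywhere on each product of these compact sets. It therefore holds almost surely under every coupling, and \eqref{var} gives $V_\sigma(\mu,\nu)\le D$.
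\end{proof}

\begin{remark}
For discontinuous losses the inequality can be strict. If $L$ is the indicator of the diagonal and $\mu=\nu$ is atomless, then $V_n=D=0$ while $V_\sigma(\mu,\nu)=1$. Theorem~\ref{Main} does not require consistency.
\end{remark}

In the one-factor Vasicek model with $N$ counterparties, $\mu=N(0,1)$, $\nu$ is a nondegenerate Gaussian law on $\R^N$, and
\[
L(x,y)=\sum_{k=1}^N(y_k)_+\,p_k(x),\qquad
p_k(x)=\Phi\Big(\frac{\Phi^{-1}(PD_k)-\sqrt{\rho_k}\,x}{\sqrt{1-\rho_k}}\Big),
\]
with $PD_k,\rho_k\in(0,1)$. Example 2 of \citet{GHS} is of this form, with $N=2$.

\begin{proposition}
In this model, for every bounded spectrum, $\cF$ has exactly one element, $s_+>0$, and $\sqrt n\,(V_n-\E V_n)\rightsquigarrow N(0,s_+^2)$.
\end{proposition}

\begin{proof}
Assumption A.2 holds because $0\le L\le\sum|y_k|$. Let $(C,\varphi,\psi)\in\cD$, with $\cY_0$ as in Lemma~\ref{Continuous}. Replace $\varphi(x)$ by $\sup_{y\in\cY_0}[C(L(x,y))-\psi(y)]$, and then $\psi(y)$ by $\sup_x[C(L(x,y))-\varphi(x)]$. By optimality, this changes the potentials only on null sets, and the constraint now holds everywhere. The function $\psi$ is Lipschitz. The function $\varphi$ is nonincreasing and finite almost everywhere, hence finite everywhere.

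Let $I$ be a compact interval and $x_0<\min I$. Each $p_k$ is smooth and strictly decreasing. So there is $c_I>0$ such that $p_k(x)\le(1-\theta)p_k(x')+\theta p_k(x_0)$ for all $k$, whenever $x,x'\in I$ and $\theta=c_I|x-x'|\le1$. Since $C$ is convex and nondecreasing, $\varphi(x)\le(1-\theta)\varphi(x')+\theta\varphi(x_0)$. Thus $\varphi$ is locally Lipschitz.

The objective is continuous on the compact set $\Pi(\mu,\nu)$. Fix an optimal pair $(X,Y)$, put $\ell=L(X,Y)$, and take a uniform variable $U$ with $\ell=q_\ell(U)$. Since $D=V_\sigma(\mu,\nu)$, we have $\varphi(X)+\psi(Y)=C(\ell)$ almost surely, and $\E C(\ell)=\E[\sigma(U)\ell]$. For every integrable $\xi$, the rearrangement inequality gives $\E C(\xi)\ge R_\sigma(\xi)\ge\E[\sigma(U)\xi]$. Hence $\ell$ almost surely minimizes $t\mapsto C(t)-\sigma(U)t$.

It follows that $(X,Y)$ almost surely minimizes $\varphi(x)+\psi(y)-\sigma(U)L(x,y)$. By Rademacher's theorem, and because no $Y_k$ vanishes,
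\[
\varphi'(X)=\sigma(U)\,\partial_xL(X,Y),\qquad\nabla\psi(Y)=\sigma(U)\,\nabla_yL(X,Y)\qquad\text{a.s.}
\]
The right sides do not depend on the triple. As $\mu$ and $\nu$ have positive densities, the locally Lipschitz functions $\varphi$ and $\psi$ are determined up to constants, which are fixed by their integrals. So $\cF$ has one element.

Finally, $\E[\sigma(U)\ell]\ge\int L\,dP>0$, so $\nabla\psi(Y)\ne0$ with positive probability. Hence $s_+>0$, and Theorem~\ref{Main} gives the limit.
\end{proof}

\section{Conclusions and Future Directions}\label{Concl}

On arbitrary Polish spaces and for Borel losses with a square-integrable envelope, the limit laws of $\sqrt n(V_n-\E V_n)$ are exactly the centred nondecreasing concave Lipschitz images of a normal variable. The dual solutions bound the slopes. When they are not unique, the finite-sample bias can shape the limit or prevent convergence. Some questions remain open.

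\begin{itemize}
\item For the mean, every law in this class is attained. For ES we have constructed an infinite-dimensional subclass. The exact class for a given nonconstant spectrum is not determined here.
\item Our examples of non-convergence use noncompact spaces. We do not know whether convergence can fail for smooth losses on compact subsets of $\R^d$.
\item Two-sided confidence intervals for $V_\sigma(\mu,\nu)$ also require a bound on the size of the bias, which needs further assumptions on the loss.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Borell(1975)]{Borell} C.~Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Inventiones Mathematicae}, 30, 1975.

\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cances et~al.(2026)]{CMN} A.~Cances, Q.~M\'erigot, and L.~Nenna. Particle method for a nonlinear multimarginal optimal transport problem. arXiv:2603.25584, 2026.

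\bibitem[del Barrio and Loubes(2019)]{DL} E.~del Barrio and J.-M.~Loubes. Central limit theorems for empirical transportation cost in general dimension. \emph{Annals of Probability}, 47, 2019.

\bibitem[del Barrio et~al.(2021)]{DGL} E.~del Barrio, A.~Gonz\'alez-Sanz, and J.-M.~Loubes. Central limit theorems for general transportation costs. arXiv:2102.06379, 2021.

\bibitem[Ehrhard(1983)]{Ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica}, 53, 1983.

\bibitem[Ennaji et~al.(2022)]{EMNP} H.~Ennaji, Q.~M\'erigot, L.~Nenna, and B.~Pass. Robust risk management via multi-marginal optimal transport. arXiv:2211.07694, 2022.

\bibitem[Ghossoub et~al.(2020)]{GHS} M.~Ghossoub, J.~Hall, and D.~Saunders. Maximum spectral measures of risk with given risk factor marginal distributions. arXiv:2010.14673, 2020.

\bibitem[Hladk\'y et~al.(2021)]{HHP} J.~Hladk\'y, P.~Hu, and D.~Piguet. Tilings in graphons. \emph{European Journal of Combinatorics}, 93, 2021.

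\bibitem[Hundrieser et~al.(2022)]{HKMS} S.~Hundrieser, M.~Klatt, T.~Staudt, and A.~Munk. A unifying approach to distributional limits for empirical optimal transport. arXiv:2202.12790, 2022.

\bibitem[Karlin(1967)]{Karlin} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics}, 17, 1967.

\bibitem[Kechris(1995)]{Kechris} A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Kono(2026)]{Kono} H.~Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.

\bibitem[Mak et~al.(1999)]{MMW} W.-K.~Mak, D.~P.~Morton, and R.~K.~Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24, 1999.

\bibitem[Manole and Niles-Weed(2021)]{MNW} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181, 2021.

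\bibitem[Paouris and Valettas(2018)]{PV} G.~Paouris and P.~Valettas. A Gaussian small deviation inequality for convex functions. \emph{Annals of Probability}, 46, 2018.

\bibitem[Shapley and Shubik(1971)]{SS} L.~S.~Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.

\bibitem[Sommerfeld and Munk(2018)]{SM} M.~Sommerfeld and A.~Munk. Inference for empirical Wasserstein distances on finite spaces. \emph{Journal of the Royal Statistical Society, Series B}, 80, 2018.

\bibitem[Tameling et~al.(2019)]{TSM} C.~Tameling, M.~Sommerfeld, and A.~Munk. Empirical optimal transport on countable metric spaces: Distributional limits and statistical applications. \emph{Annals of Applied Probability}, 29, 2019.

\end{thebibliography}

\end{document}
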